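# Randomized MapReduce Sorting in $R$ Rounds with $O(RN^{1/R}\log N)$ Memory, with Applications to Searching and Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact number of rounds needed for the basic operations of the MapReduce framework. For every $2\le R\le\log_2N$, we give a randomized algorithm that, with high probability, sorts (that is, ranks) $N$ items in $R$ rounds, with reducers of size $M=O(RN^{1/R}\log N)$ and $O(N)$ communication per round. Every $R$-round algorithm with failure probability at most $1/N$ needs $M=\Omega(N^{1/R})$. Hence, for $M=N^\epsilon$ with $1/\epsilon>1$ a non-integer constant and $N$ large, sorting takes exactly $\lceil1/\epsilon\rceil$ rounds. The previous general bound was $O(1/\epsilon)$. Our upper bound also holds for prefix sums and for multi-searching in a binary search tree.

We also simulate $T\le P^{O(1)}$ steps of a $P$-processor CRCW PRAM in $(T+1)\bigl((1+o(1))\log_MP+2\bigr)$ rounds with high probability, provided that $M\le P$ is superpolylogarithmic in $P$. The leading constant in the cost per step is optimal for black-box simulations.

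## 1 Introduction

Algorithms for the MapReduce framework [6, 12] are commonly assembled from a few operations: sorting, prefix sums, batched searching, and the simulation of a PRAM step. Goodrich, Sitchinava, and Zhang [11] showed that each takes $O(\log_MN)$ rounds on reducers of size $M$.

When $M=N^\epsilon$, this number of rounds is a constant, so the factor hidden in the $O$-notation matters a great deal. For a fixed budget of $R$ rounds, an algorithm that takes $a\log_MN$ rounds requires reducers of size $N^{a/R}$. A smaller $a$ therefore saves a polynomial factor in memory. In this paper we show that the right exponent for sorting is $1/R$.

### 1.1 The MapReduce Framework

We work with the generic form of the I/O-memory-bound model of [11]. Data consists of *items* of $O(1)$ words, which are sent between labeled *nodes*.

- In round $0$, every input item is alone at its own node, and that node sends items to nodes of its choice.
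- In round $r=1,\dots,R$, the *inbox* of a node is the multiset of items sent to it in round $r-1$. Each node with a nonempty inbox computes on it and sends new items. In round $R$ it produces output items instead.
- In each round, a node may receive at most $M$ items, and may send or output at most $M$ items.

This is a computation with $R$ map-shuffle-reduce rounds, in which round $0$ is the first map step and the later map steps are the identity. Its *communication* is the number of items sent. A node can keep an item only by sending it to itself.

A run of a randomized algorithm *succeeds* if it respects the bound $M$ and its output is correct. As in [11], to sort is to label each item with its rank. (One more shuffle would collect consecutive ranks into blocks.) We assume that the input size is known and that keys are distinct; ties can be broken by identifiers or random tags.

### 1.2 Earlier Bounds on the Number of Rounds

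The sorting and multi-search algorithms of [11] take $O(\log_MN)$ rounds and $O(N\log_MN)$ communication with high probability. They build on the BSP algorithms of Goodrich [9, 10], whose sorting algorithm is deterministic. The bound $O(\log_MN)$ is still the one used in recent work; see, e.g., [2, Lemma 3.2].

The algorithms of [11] traverse trees of height about $\log_MN$ several times. Prefix sums take two traversals. The random indexing step that precedes a multi-search takes the equivalent of at least six. Each step of a $P$-processor PRAM takes three traversals of trees of height about $\log_MP$.

Sharper results are known for large reducers. Sample sort [7], in the form of TeraSort [17], takes two rounds when $M$ is at least about $\sqrt{N\log N}$. Yang, Harsh, and Solomonik [18] give tight bounds for finding splitters by sampling and histogramming, again with memory $\Omega(\sqrt N)$. Alon, Azar, and Vishkin [1] sort in any fixed number $R$ of rounds with $O(N^{1+1/R})$ expected comparisons. In their model, however, every comparison result becomes globally known for free, whereas in ours a single broadcast takes about $\log_MN$ rounds.

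On the other side, Goodrich [10] proved an $\Omega(\log_MN)$ lower bound. Roughgarden, Vassilvitskii, and Wang [16] used polynomial degree to prove bounds of about $\log_sN$ for machines that receive at most $s$ bits in every run. We know of no earlier sorting algorithm that reaches this leading constant for $M$ polynomially smaller than $\sqrt N$.

### 1.3 Our Contributions

We show that sorting, multi-searching, and prefix sums can each be done in one traversal. Each takes $R$ rounds and $O(RN)$ communication with high probability, for $2\le R\le\log_2N$ and a suitable $M=O(RN^{1/R}\log N)$. In terms of $M$, for $\log^3N\le M\le N$ the number of rounds is

$$
\left\lceil\Bigl(1+O\Bigl(\frac{\log\log N}{\log M}\Bigr)\Bigr)\log_MN\right\rceil . \tag{1}
$$

A step of a CRCW PRAM costs one round more than this, with the number of processors $P$ in place of $N$, provided that the running time is polynomial in $P$.

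We complement these algorithms with lower bounds. Like many randomized MapReduce algorithms, ours may overflow a reducer with small probability, and the degree argument of [16] does not directly cover such algorithms. Our lower bounds do.

The table gives the results for large inputs and $M=N^\epsilon$ (respectively $M=P^\epsilon$), where $1/\epsilon>1$ is a non-integer constant. The algorithms succeed with high probability.

| Problem | Rounds in [11] | Our algorithm | Our lower bound |
|---|---|---|---|
| Sorting | $O(1/\epsilon)$ | $\lceil1/\epsilon\rceil$ | $\lceil1/\epsilon\rceil$ |
| Multi-search | $O(1/\epsilon)$ | $\lceil1/\epsilon\rceil$ | $\lceil1/\epsilon\rceil-1$ |
| $T\le P^{O(1)}$ PRAM steps | $O(T/\epsilon)$ | $(T+1)(\lceil1/\epsilon\rceil+1)$ | $T(\lceil1/\epsilon\rceil-1)$, black-box |

The communication is asymptotically no larger than in [11]. Our algorithms are randomized, while the sorting algorithm of [10] and the simulation of [11] are deterministic. We claim no improvement for $M<\log^3N$.

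Our main algorithm is a multi-way merge sort. Random splitters come from sample sort [7], and the use of samples to guide merges comes from Cole [4] and Goodrich [10]. The new ingredient is that the splitters for all the merges are planted during the first map step. Copies of each splitter, which we call *scouts*, are placed in the lists that it will later have to cut, and they are sorted along with those lists. A list is therefore already cut for the next merge at the moment it is formed.

**Roadmap.** Section 2 presents the merging algorithm. Section 3 applies it to PRAM simulation, and Section 4 to multi-searching and sorting. Section 5 proves the lower bounds.

## 2 Ordered Sums in One Traversal

In the *ordered-sums* problem we are given $N$ items with distinct keys. Each item $x$ has a value $a_x$ in a commutative monoid with operation $\oplus$ and identity $0$, whose elements fit in $O(1)$ words. We must label each $x$ with its *left sum* $\bigoplus_{y<x}a_y$ and its *right sum* $\bigoplus_{y>x}a_y$.

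Fix an integer $2\le R\le\log_2N$ and a failure probability $0<\delta\le1/2$. Let

$$
d=\lceil N^{1/R}\rceil,\qquad p=\frac1{dR},\qquad \lambda=\lceil8R\ln(N/\delta)\rceil . \tag{2}
$$

Then $N\ge4$, $d\ge2$, and $N\le d^R\le2^RN\le N^2$. We use the standard Chernoff bounds for a sum $Z$ of independent indicators with mean $\mu$:

$$
\Pr[Z\ge m]\le e^{-m/6}\ \text{ for }m\ge2\mu,\qquad \Pr[Z\le\mu/2]\le e^{-\mu/8}. \tag{3}
$$

### 2.1 Merging with Scouts

Consider an implicit complete $d$-ary tree with its $d^{R-1}$ leaves on level $1$ and its root on level $R$. Independently of the other items, each item $x$ makes the following choices.

- It picks a uniformly random leaf as its *home*.
- It becomes a *pivot* with probability $p$.
- If it is a pivot, then for every sibling $u$ of every vertex on the path from its home to the root, it picks a uniformly random *scout leaf* in the subtree of $u$.

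Thus a pivot has $(R-1)(d-1)$ scout leaves, which are distinct from each other and from its home. A *record* of $x$ consists of $x$, its value, its home, and a bit that tells whether it is a pivot. For a vertex $v$, define three sets of items:

- $H_v$ contains the items whose home is in the subtree of $v$.
- $X_v$ contains the items that have their home or a scout leaf in that subtree.
- $S_v$ contains the pivots in $H_v$ if $v$ is not a leaf. If $v$ is a leaf, $S_v=\emptyset$.

For a non-leaf $w$, the set $H_w$ is the disjoint union of the sets $H_v$ of its children, and $X_w$ is the union of their sets $X_v$. Moreover, for each child $v$ of $w$,

$$
S_v\subseteq S_w\subseteq X_v. \tag{4}
$$

For the second inclusion, a pivot in $H_w$ either has its home under $v$, or has its home under a sibling of $v$ and hence a scout leaf under $v$.

The keys in $S_v$ divide the key space into intervals $I(v,s)$, one for each $s\in S_v\cup\{-\infty\}$. The interval $I(v,s)$ starts at $s$ and extends up to, but excludes, the next member of $S_v$; the last interval is unbounded. It is handled by the node labeled $(v,s)$. A *header* is a pair of monoid elements. The algorithm is as follows.

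1. **Scatter phase.** In round $0$, each item sends a record to $(v,-\infty)$ for its home $v$ and for each of its scout leaves $v$.

2. **Merge phase.** In round $r=1,\dots,R$, each node $(v,s)$ that has $v$ on level $r$ and a nonempty inbox does the following.

   (a) It sorts the records it received and removes duplicates. It adds up the headers it received, componentwise, to obtain a pair $(A,B)$. If there are no headers, $(A,B)=(0,0)$.

   (b) If $r<R$, let $w$ be the parent of $v$. The node cuts its list into *pieces* by starting a new piece at each member of $S_w$, and names each piece by this member. If $s=-\infty$, the possibly empty part before the first such member is a piece named $-\infty$. The piece named $s'$ is sent to $(w,s')$ with the header $(A\oplus A',B\oplus B')$. Here $A'$ and $B'$ are the sums of the values of the members of $H_v$ in the node's earlier and later pieces, respectively.

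   (c) If $r=R$, the node outputs each item $x$ of its list. The left sum of $x$ is $A$ plus the values before $x$ in the list, and its right sum is $B$ plus the values after $x$.

Membership in $H_v$ and $S_w$ can be read from a record, so every step is local.

**Lemma 2.1.** *Disregarding the bound $M$, the following holds for all random choices. If $X_v\ne\emptyset$, then every node $(v,s)$ has a nonempty inbox, and its list is $X_v\cap I(v,s)$. Its values $A$ and $B$ are the sums over the members of $H_v$ to the left and to the right of $I(v,s)$, respectively. If $X_v=\emptyset$, no node of $v$ receives anything. In particular, the output is correct.*

**Proof.** We use induction on the level. A leaf has a single interval, the whole key space, so the claim follows from the scatter phase.

Let $w$ be a non-leaf, and let $v$ be a child with $X_v\neq\emptyset$. Since $S_v\subseteq S_w$, each interval $I(w,s')$ lies inside exactly one interval $I(v,s)$. Since $S_w\subseteq X_v$, the node $(v,s)$ holds every member of $S_w$ in its interval. Hence $v$ sends exactly one piece to $(w,s')$, namely $X_v\cap I(w,s')$. The header of this piece gives the sums over $H_v$ on the two sides of $I(w,s')$.

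A child with $X_v=\emptyset$ sends nothing, and it has $H_v=\emptyset$. The claim for $w$ follows because $X_w$ is the union of the sets $X_v$ and $H_w$ is the disjoint union of the sets $H_v$. At the root, both sets are the entire input. ∎

### 2.2 Memory and Communication

It remains to show that the pieces are short and that there are not too many scouts.

**Lemma 2.2.** *With probability at least $1-\delta$, every leaf receives at most $d\lambda$ records, every piece has at most $\lambda$ records, and the scatter phase sends at most $3N+d\lambda$ records.*

**Proof.** Let $q_r=d^{r-R}$ be the fraction of the leaves that lie under a vertex on level $r$. Fix such a vertex $v$ and an item $x$.

For $r\le j<R$, let $u$ be the ancestor of $v$ on level $j$, where $u=v$ if $j=r$. With probability $p(d-1)q_j$, the item $x$ is a pivot with its home under a sibling of $u$. Given this, its scout leaf for $u$ lies under $v$ with probability $q_r/q_j$. These are the only ways for an item outside $H_v$ to belong to $X_v$. Therefore

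$$
\Pr[x\in X_v]=q_r\bigl(1+p(d-1)(R-r)\bigr)\le2q_r. \tag{5}
$$

*Leaves.* The number of records at a leaf is a sum of independent indicators with mean at most $2Nq_1\le2d$. By (3), the probability that some leaf receives more than $d\lambda$ records is at most

$$
N^2e^{-d\lambda/6}\le N^2(\delta/N)^{16/3}\le\delta/4.
$$

*Pieces.* Let $w$ be the parent of $v$. Then $\Pr[x\in S_w]=pdq_r=q_r/R$. By (4) and (5),

$$
\Pr[x\in S_w\mid x\in X_v]\ge\frac1{2R}.
$$

Condition on the set $X_v$. Since different items choose independently, its members belong to $S_w$ independently, each with probability at least $1/(2R)$. So the probability that some $\lambda$ consecutive members of $X_v$ all lie outside $S_w$ is at most $|X_v|e^{-\lambda/(2R)}$.

By (5), the expected sum of $|X_v|$ over one level is at most $2N$. The probability that such a run exists for any $v$ is thus at most $2NR(\delta/N)^4\le\delta/4$. If there is no such run, each piece consists of at most one member of $S_w$ and at most $\lambda-1$ other records.

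*Scouts.* By (3), the number of pivots exceeds $2pN+\lambda/R$ with probability at most $e^{-\lambda/(6R)}\le\delta/4$. Otherwise the number of records sent is at most $N+dR(2pN+\lambda/R)=3N+d\lambda$. ∎

**Theorem 2.3.** *There is an absolute constant $c$ with the following property. Let $2\le R\le\log_2N$, let $0<\delta\le1/2$, and suppose that*

$$
cRN^{1/R}\ln(N/\delta)\le M\le N. \tag{6}
$$

*Then the ordered sums of $N$ items can be computed in $R$ rounds, with $O(N)$ communication per round, with probability at least $1-\delta$.*

**Proof.** Choose $c$ so that (6) implies $M\ge9d\lambda$. Assume the conclusion of Lemma 2.2.

An input node sends at most $dR$ records. A leaf node receives at most $d\lambda$ records, and any other node receives at most $d$ pieces and $d$ headers. So every list has at most $d\lambda$ records. A node sends each record of its list once, along with at most $d\lambda+1$ headers. Thus the bound $M$ is respected.

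On each level, $\sum_v|X_v|$ is at most the number of records sent in round $0$, which is at most $4N$. A vertex $v$ with $X_v\neq\emptyset$ sends $|X_v|$ records and at most $|X_v|+1$ headers. Hence at most $12N$ items are sent per round. Correctness is Lemma 2.1. ∎

The algorithm uses only private randomness. It uses keys only in comparisons and as parts of labels, and each node performs $O(M\log M)$ operations. The restriction $M\le N$ is harmless, since otherwise one reducer can take the whole input.

**Choosing $R$.** Let $\delta=N^{-\kappa}$ for a constant $\kappa\ge1$, and let $N$ be large. If $M=N^\epsilon$ for a constant $0<\epsilon<1$, then $R=\lfloor1/\epsilon\rfloor+1$ satisfies (6).

More generally, for $\log^3N\le M\le N$, put

$$
D=\frac{M}{c(\kappa+1)\log_2N\,\ln N},\qquad R=\lceil\log_DN\rceil.
$$

Then $2\le R\le\log_2N$ and $N^{1/R}\le D$, so (6) holds. Since $\log D=\log M-O(\log\log N)$ and $\log D\ge\frac14\log M$, this value of $R$ has the form (1).

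**Applications.** Using indices as keys gives all prefix sums of an indexed collection within the bounds of Theorem 2.3.

## 3 Simulating CRCW PRAM Algorithms

Consider a PRAM with $P$ processors and $N$ memory cells, where each processor has $O(1)$ words of state. In a step, each processor reads a cell, computes, and may write to a cell. The values written to one cell are combined by a commutative semigroup operation $f$, and the result replaces the old content. This is the $f$-CRCW model simulated in [11].

We divide $T$ steps into phases $0,\dots,T$. Phase $t$ carries out the writes of step $t$ and the reads of step $t+1$. Phase $0$ has no writes, and phase $T$ makes dummy reads. A phase thus has at most $n=2P$ requests. We define $d$ and $\lambda$ by (2), with $n$ in place of $N$ and $\delta'=\delta/(3(T+1))$ in place of $\delta$. The analysis of Section 2 remains valid for fewer than $n$ items.

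Each read request carries the state of its processor. We order the requests by address, then with writes before reads, and then by processor number. A read of address $a$ gets the value $(a,1,\bot)$, and a write of $u$ to $a$ gets the value $(a,0,u)$, where $\bot$ is an identity adjoined to $f$. The sum of two triples with different addresses is the triple with the larger address. For equal addresses,

$$
(a,k,u)\oplus(a,k',u')=(a,\,k+k',\,f(u,u')).
$$

With an identity adjoined, this is a commutative monoid.

From its left sum, a read of $a$ learns the combined write to $a$, if there is one. It also learns the number $\rho$ of reads of $a$ that precede it. (If the left sum does not have address $a$, there is no write and $\rho=0$.)

The difficulty is that a read of an unwritten cell needs the old content, and fetching it afterwards would cost another traversal. We therefore make copies of the cell while the ordered sums are being computed. To decide how many copies to make, we send the requests through the invisible funnels of [11] from random starting positions. The leftmost path of a funnel then sees larger and larger samples of the requests. A cell with many readers notices them early, which leaves enough rounds to copy it. (Estimating multiplicities from a sample is a standard device; see, e.g., [15].)

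A phase occupies rounds $0,\dots,R+1$, and its round $R+1$ is round $0$ of the next phase. The first three tasks below run concurrently on disjoint sets of nodes.

1. **Ordering.** Compute the ordered sums of the requests. In round $R$, send the read of $a$ with number $\rho$, together with its left sum, to the node $[a,\rho]$.

2. **Funneling.** In round $0$, each request for $a$ picks a uniform $g\in\{0,\dots,d^R-1\}$ and sends its triple to the node $(a,1,\lfloor g/d\rfloor)$. In round $r$, the node $(a,r,j)$ adds up the triples it received. If it received any and $r<R$, it sends the sum to $(a,r+1,\lfloor j/d\rfloor)$.

   The cell $a$ itself travels through $(a,1,0),\dots,(a,R,0)$. In round $r$ it learns the number $k_r$ of its reads that chose $g<d^r$. In round $R$ it also learns its combined write.

3. **Copying.** The *release round* of $a$ is the first round $r$ with $k_r\ge\lambda$, or round $R$ if there is no such round. In that round, the old content of $a$ is sent to the nodes $[a,j]$ with $0\le j<2k_r$. In each later round up to $R$, a node $[a,j]$ that receives a copy sends copies to $[a,dj],\dots,[a,dj+d-1]$.

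   At the end of round $R$, the cell applies its combined write, if any, and is kept for the next phase.

4. **Computing.** In round $R+1$, each read is at its node $[a,\rho]$ together with a copy of the old content. It takes the combined write if there is one, and the old content otherwise. The node performs the processor's computation and issues its next requests. In the last phase, the states and cells are output instead.

**Theorem 3.1.** *There is an absolute constant $c'$ with the following property. Let $T\ge1$, $2\le R\le\log_2P$ and $0<\delta\le1/2$, and suppose that*

$$
c'RP^{1/R}\ln(PT/\delta)\le M\le P.
$$

*Then $T$ steps of an $f$-CRCW PRAM with $P$ processors and $N$ cells can be simulated in $(T+1)(R+1)$ rounds, with $O(N+P)$ communication per round, with probability at least $1-\delta$.*

**Proof.** Choose $c'$ so that (6) holds for $n$ and $\delta'$. In particular, $M\ge9d\lambda$. Fix a phase and condition on its requests. The ordering task fails with probability at most $\delta'$.

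A funnel node in round $1$ receives at most $nd^{1-R}\le d$ triples in expectation. At most $n^3$ such nodes belong to requested addresses. By (3), the probability that one of them receives more than $d\lambda$ triples is at most $n^3e^{-d\lambda/6}\le\delta'$. Later funnel nodes receive at most $d$ triples and one cell.

Now consider an address with $k\ge1$ reads. The count $k_r$ is binomial with mean $\mu_r=kd^{r-R}$. We require that, for every $r$,

$$
\max\{k_r,\mu_r\}\ge\lambda\quad\Longrightarrow\quad\mu_r/2\le k_r\le2\mu_r. \tag{7}
$$

If (7) fails, then either $k_r\ge\max\{\lambda,2\mu_r\}$, or $\mu_r\ge\lambda$ and $k_r<\mu_r/2$. By (3), the probability that (7) fails for some address and some $r$ is at most $2PRe^{-\lambda/8}\le nR(\delta'/n)^2\le\delta'$.

Assume (7), and let $r$ be the release round. If $r=1$, then $\mu_r\le d$. If $r>1$, then $k_{r-1}<\lambda$, so (7) gives $\mu_{r-1}<2\lambda$. In both cases $\mu_r\le2d\lambda$, and hence $k_r\le4d\lambda$. The releasing node therefore sends at most $8d\lambda+2\le M$ items.

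In round $R+1$, the copies occupy exactly the nodes $[a,j]$ with $0\le j<2k_rd^{R-r}$. Their number lies between $k$ and $4k$. This follows from (7) if $k_r\ge\lambda$, and otherwise $r=R$ and $k_r=k$. The reads of $a$ are numbered $0,\dots,k-1$, so each read finds its own copy. A cell that is not read is not copied, so there are at most $4P$ copies in any round.

A copying node sends at most $d$ items, and a node issuing requests sends at most $2(dR+1)$. The ordering and the triples contribute $O(P)$ items per round, and the cells contribute $N$. Each phase fails with probability at most $3\delta'$, and there are $T+1$ phases. ∎

**Applications.** Let $T\le P^{O(1)}$ and $\log^3P\le M\le P$. Choosing $R$ as in Section 2.2 gives a simulation that, with high probability, uses $O(T(N+P)\log_MP)$ communication and at most

$$
(T+1)\left(\Bigl(1+O\Bigl(\frac{\log\log P}{\log M}\Bigr)\Bigr)\log_MP+2\right)
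$$

rounds. The number of rounds does not depend on the size of the PRAM's memory.

## 4 Multi-searching and Sorting

### 4.1 Multi-searching

Let $\mathcal T$ be a binary search tree, not necessarily balanced, in which each internal vertex has two children. Each internal vertex is given as an item that lists its key, its children, and which of its children are leaves. A query is a value from the same ordered universe as the keys. It goes left at a vertex if it is at most the key, and right otherwise. The task is to label each query with the leaf that it reaches.

We order the queries and the internal vertices together, placing a query before a vertex with the same key. A vertex $u$ gets the value $(u,u)$. Two such pairs are added by taking the vertex with the larger key in the first component, and the vertex with the smaller key in the second. Queries get an adjoined identity. We then compute the ordered sums.

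**Theorem 4.1.** *Let $N$ be the total number of queries and internal vertices. Under the hypotheses of Theorem 2.3, the multi-search can be performed in $R$ rounds and $O(RN)$ communication, with probability at least $1-\delta$.*

**Proof.** The two sums of a query $q$ identify the last vertex $u$ with key less than $q$ and the first vertex $u'$ with key at least $q$, if these exist. The search ends at the leaf between them in symmetric order.

The parent of a leaf is adjacent to it in that order. So the answer is the right child of $u$, if $u$ exists and that child is a leaf. Otherwise it is the left child of $u'$. The node that holds $q$ in round $R$ can decide this. ∎

### 4.2 Sorting

To sort, we give every item the value $1$ and use integer addition.

**Theorem 4.2.** *Under the hypotheses of Theorem 2.3, $N$ items can be sorted in $R$ rounds and $O(RN)$ communication, with probability at least $1-\delta$.*

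**Proof.** The rank of an item is its left sum plus one. ∎

## 5 Lower Bounds

The bounds in this section allow shared randomness, any number of nodes, and arbitrary local computation. They assume nothing about the behavior of runs that fail. Throughout, let $K=2^{11}M$.

### 5.1 Stability under Noise

We bound the growth, from round to round, of a node's sensitivity to the input. This follows the tradition of Cook, Dwork, and Reischuk [5]; randomized bounds for related models appear in [13, 14]. The main difficulty is that a change in the input can give a node new senders. We show that if this is likely under a small random change, then an overflow is likely under a larger one.

Let $\Sigma=\{0,1\}^b$, and write $+$ for bitwise exclusive or. Consider a deterministic computation on an input $z\in\Sigma^n$. In round $0$, each node sees at most one fixed coordinate of $z$. In later rounds, we also let nodes probe coordinates of $z$ adaptively. The *view* of a node in a round consists of its inbox and the answers to its probes. It determines everything the node does in that round.

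A *$1$-noise* is a vector that has a uniform element of $\Sigma$ in a uniformly random coordinate, and zeros elsewhere. A *$t$-noise* is the sum of $t$ independent $1$-noises.

**Lemma 5.1.** *Let $G_0\subseteq\Sigma^n$ be a set of inputs on which every node receives at most $M$ items and makes at most $M$ probes per round. Suppose that a uniform input lies outside $G_0$ with probability at most $\delta$. Then there are sets $G_0\supseteq G_1\supseteq\cdots$ such that a uniform input lies outside $G_r$ with probability at most $3^r\delta$, and the following holds. For every $z\in G_r$, node $v$, and integer $t\ge0$, a $t$-noise $e$ satisfies*

$$
\Pr\bigl[z+e\in G_r\text{ and the round-}r\text{ views of }v\text{ on }z\text{ and }z+e\text{ differ}\bigr]\le tK^r/n. \tag{8}
$$

**Proof.** For $r=0$, the noise touches a given coordinate with probability at most $t/n$.

Assume the claim for $r$. Put $\alpha=K^r/n$ and $h=\lfloor1/(32\alpha)\rfloor$, and define

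$$
G_{r+1}=\{z\in G_r:\ \Pr[z+e\notin G_r]<1/2\text{ for an }h\text{-noise }e\}.
$$

Noise preserves the uniform distribution. By Markov's inequality, the complement of $G_{r+1}$ has measure at most $3^r\delta+2\cdot3^r\delta=3^{r+1}\delta$.

Fix $z\in G_{r+1}$ and a node $v$. The claim for $r+1$ is trivial if $t=0$. It is also trivial if $t>h$, since then $tK\alpha>1$. So let $1\le t\le h$.

For $y\in G_0$, let $U(y)$ be the set of nodes that send to $v$ in round $r$ on input $y$. Then $|U(y)|\le M$. If $y=z+e$ lies in $G_r$ and changes the view of $v$ in round $r+1$, then one of the following occurs.

- (i) Some node of $U(z)$ has a different view in round $r$. By induction, this has probability at most $Mt\alpha$.
- (ii) The noise touches a coordinate that $v$ probes in round $r+1$ on $z$. This has probability at most $Mt/n\le Mt\alpha$.
- (iii) There is a new sender, that is, $U(y)\not\subseteq U(z)$.

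Let $\beta$ be the probability that $y\in G_r$ and (iii) holds. Let $k=\lfloor h/t\rfloor=\lfloor1/(32\alpha t)\rfloor$. Since $k\geq 1$, we have $k\ge1/(64\alpha t)$. We claim that $k\beta<16M$. This gives $\beta\le1024Mt\alpha$, so the three probabilities sum to at most $Kt\alpha$, as required.

Suppose instead that $\mu=k\beta\ge16M$. Take independent $t$-noises $e_1,\dots,e_k$ and an independent $(h-kt)$-noise $e_0$. Put

$$
y_j=z+e_j\quad(1\le j\le k),\qquad Y=z+e_0+e_1+\dots+e_k.
$$

Call $j$ *active* if $y_j\in G_r$ and $U(y_j)\not\subseteq U(z)$. In that case let $u_j$ be the first node of $U(y_j)\setminus U(z)$ in some fixed order. The number of active indices is binomial with mean $\mu$. By Chebyshev's inequality, it exceeds $\mu/2$ with probability at least $1-4/\mu\ge3/4$.

Call an active index $j$ *spoiled* if either

- (a) $u_i=u_j$ for some other active index $i$, or
- (b) $Y\in G_r$ and the round-$r$ views of $u_j$ on $y_j$ and $Y$ differ.

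Condition on a value of $e_j$ that makes $j$ active. If $u_i=u_j$, then $y_i\in G_r$, and $u_j$ sends to $v$ on $y_i$ but not on $z$. Applying (8) at $z$ for each $i\ne j$ shows that (a) has probability at most $kt\alpha\le1/32$. Also, $Y$ is obtained from $y_j\in G_r$ by adding an independent $(h-t)$-noise. Applying (8) at $y_j$ shows that (b) has probability at most $1/32$.

So the expected number of spoiled indices is at most $\mu/16$. With probability at least $3/4$, there are fewer than $\mu/4$ of them.

It follows that, with probability at least $1/2$, more than $\mu/4>M$ indices are active and not spoiled. Their nodes $u_j$ are distinct. If $Y$ were in $G_r$, all of these nodes would send to $v$ on $Y$, which is impossible since $G_r\subseteq G_0$. Thus $\Pr[Y\notin G_r]\ge1/2$, contradicting $z\in G_{r+1}$. ∎

### 5.2 Sorting and Multi-searching

**Theorem 5.2.** *If an $R$-round algorithm sorts $N$ items, and succeeds on every input with probability at least $1-1/N$, then $(2^{11}M)^R\ge(N-1)/4$.*

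**Proof.** Let $n=N-1$ and $b=1$. For $z\in\{0,1\}^n$, give item $i$ the key $i$ if $z_i=1$ and the key $-i$ otherwise. Add one item with key $0$. Changing any bit of $z$ changes the rank of this item.

Fix the random choices so that the set $G_0$ of successful inputs has measure at least $1-1/N$, and apply Lemma 5.1. Let $z$ be uniform, and let $y=z+e$ for a $1$-noise $e$. With probability at least $1/2-2\cdot3^R/N$, we have $y\ne z$ and $y,z\in G_R$.

In that event, the node that outputs the rank of $0$ on $z$ must have a different view on $y$, since otherwise it would output a wrong rank on $y$. This node depends only on $z$, so (8) gives

$$
\frac12-\frac{2\cdot3^R}{N}\le\frac{K^R}{n}.
$$

As $2\cdot3^R/N\le K^R/n$, we obtain $K^R\ge n/4$. ∎

This proof does not use the bound on the number of items a node sends. It therefore also covers arbitrary map steps between the rounds, which can be absorbed into the preceding reducers.

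**Corollary 5.3.** *Fix $0<\epsilon<1$, let $M=N^\epsilon$, and let $N$ be sufficiently large. The least number of rounds for sorting with failure probability at most $1/N$ is exactly $\lceil1/\epsilon\rceil$ if $1/\epsilon$ is not an integer. Otherwise it is $1/\epsilon$ or $1/\epsilon+1$.*

**Proof.** Theorem 5.2 gives $R\ge1/\epsilon-o(1)$, and Theorem 4.2 achieves $R=\lfloor1/\epsilon\rfloor+1$. ∎

For multi-searching, the usual broadcast argument suffices. It does use the bound on the number of items sent.

**Lemma 5.4.** *In the model of Section 1.1, a multi-search algorithm that succeeds on every input of size $N$ with probability greater than $1/2$ needs at least $\log_{2M}N-1$ rounds.*

**Proof.** Take the queries $1,\dots,N-1$ and a tree with one internal vertex, whose key is either $0$ or $N$. Fix random choices that succeed on both inputs.

In round $0$, one node has different views in the two runs. Each node with different views affects at most $2M$ inboxes of the next round. So at most $(2M)^R$ nodes have different views in round $R$. All $N-1$ answers differ between the runs, so $M(2M)^R\ge N-1$. Hence $(2M)^{R+1}\ge N$. ∎

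### 5.3 Black-Box Simulation

Unconditional lower bounds much above $\log_MN$ face a barrier from circuit complexity [16]. For long PRAM computations we therefore use a chain of oracle calls, an approach taken for this model by Chung, Ho, and Sun [3]. It is an instance of the random-oracle method [8].

For a function $\Phi:\{1,\dots,T\}\times\{1,\dots,P\}\times\Sigma\to\Sigma$, define

$$
x_0=0,\qquad x_t=\sum_{i=1}^P\Phi(t,i,x_{t-1}).
$$

An exclusive-or CRCW PRAM with $P$ processors and one $b$-bit cell computes $x_T$ in $T$ steps, with $\Phi$ as the local computation of the processors.

A *black-box simulation* is a single MapReduce algorithm that accesses $\Phi$ only by calling it, and outputs $x_T$. In a successful run, it makes at most $M$ calls per node per round and at most $Q$ calls in total. The simulation of Theorem 3.1 is of this kind, with $Q=PT$.

**Theorem 5.5.** *Suppose that $2^b\ge4T(Q+1)$. A black-box simulation that succeeds for every $\Phi$ with probability at least $1-1/(PT)$ takes at least $T\lfloor\log_K(P/2)\rfloor$ rounds.*

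**Proof.** Let $k=\lfloor\log_K(P/2)\rfloor$. We may assume that $k\ge1$. Choose $\Phi$ uniformly, and fix the algorithm's random choices so that it fails with probability at most $1/(PT)$ over $\Phi$.

Regard an output $x$ as an additional call $(T+1,1,x)$, made in the last round. For $1\le t\le T+1$, let $\tau_t$ be the first round with a call of the form $(t,\cdot,x_{t-1})$, or $\infty$ if there is none. For $t\le T$, let $E_t$ be the event that the run succeeds and $\tau_{t+1}<\tau_t+k$.

Fix $t$. Condition on all values of $\Phi$ except $z_i=\Phi(t,i,x_{t-1})$ for $1\le i\le P$. Since $x_{t-1}$ depends only on earlier steps, $z$ is uniform in $\Sigma^P$. Write $\sigma(z)=\sum_iz_i=x_t$. Let $G_0$ be the set of $z$ on which the run succeeds, and let $\eta$ be the measure of its complement.

Until some node probes $z$, the computation does not depend on $z$. Hence all runs in $G_0$ have the same $\tau_t$ and agree before that round. If $\tau_t$ is finite, renumber it as round $1$, regard the items entering it as sent in round $0$, and apply Lemma 5.1 with $n=P$. If $\tau_t=\infty$, all these runs are identical, and we put $G_k=G_0$.

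Let $y=z+e$ for a $1$-noise $e$. Suppose that $E_t$ holds for $z\in G_k$. Then some node makes a call $(t+1,\cdot,\sigma(z))$, either before $z$ is first probed or in one of the renumbered rounds $1,\dots,k$. By (8), the probability that $y\in G_k$ and this call is missing from the run on $y$ is at most $K^k/P\le1/2$.

On the other hand, $e$ is independent of $y$, and $\sigma(e)$ is uniform in $\Sigma$. So $\sigma(z)=\sigma(y)+\sigma(e)$ is uniform given $y$. The probability that $y\in G_0$ and the run on $y$ makes a call with third argument $\sigma(z)$ is therefore at most $(Q+1)2^{-b}\le1/(4T)$.

Adding the probabilities that $z$ or $y$ lies outside $G_k$, we get

$$
\Pr[E_t]\le2\cdot3^k\eta+\tfrac12\Pr[E_t]+\frac1{4T}.
$$

Thus $\Pr[E_t]\le4\cdot3^k\eta+1/(2T)$. The average of $\eta$ over the conditioning is at most $1/(PT)$. Since $3^k\le3K^{k-1}\le3P/(2K)$, summing over $t$ gives

$$
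\sum_{t=1}^T\Pr[E_t]\le\frac{4\cdot3^k}{P}+\frac12\le\frac6K+\frac12.
$$

The failure probability is at most $1/P\le1/(2K)$, so some successful run avoids every $E_t$. In this run $\tau_{T+1}$ is the last round, and $\tau_t+k\le\tau_{t+1}$ for all $t\le T$. The run therefore has at least $Tk$ rounds. ∎

When $T$ and $Q$ are polynomial in $P$, words of $b=O(\log P)$ bits satisfy the hypothesis. As $M\le P$ grows, the bound is at least $(1-o(1))\log_MP-1$ rounds per step. For superpolylogarithmic $M$, this matches the leading term of Theorem 3.1.

## References

1. N. Alon, Y. Azar, and U. Vishkin. Tight complexity bounds for parallel comparison sorting. In *FOCS*, 1986.
2. P. Charalampopoulos, E. Gorbachev, T. Kociumaka, and S. P. Pissis. Stringology in MPC: Suffix array and applications in $O(1)$ rounds. arXiv:2612.36423, 2026.
3. K.-M. Chung, K.-Y. Ho, and X. Sun. On the hardness of massively parallel computation. In *SPAA*, 2020.
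4. R. Cole. Parallel merge sort. *SIAM J. Comput.*, 17(4), 1988.
5. S. Cook, C. Dwork, and R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. *SIAM J. Comput.*, 15(1), 1986.
6. J. Dean and S. Ghemawat. MapReduce: Simplified data processing on large clusters. *Commun. ACM*, 51(1), 2008.
7. W. D. Frazer and A. C. McKellar. Samplesort: A sampling approach to minimal storage tree sorting. *J. ACM*, 17(3), 1970.
8. M. Bellare and P. Rogaway. Random oracles are practical: A paradigm for designing efficient protocols. In *CCS*, 1993.
9. M. T. Goodrich. Randomized fully-scalable BSP techniques for multi-searching and convex hull construction. In *SODA*, 1997.
10. M. T. Goodrich. Communication-efficient parallel sorting. *SIAM J. Comput.*, 29(2), 1999.
11. M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. arXiv:1101.1902, 2011.
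12. H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. In *SODA*, 2010.
13. P. D. MacKenzie. Lower bounds for randomized exclusive write PRAMs. In *SPAA*, 1995.
14. P. D. MacKenzie and V. Ramachandran. Computational bounds for fundamental problems on general-purpose parallel models. In *SPAA*, 1998.
15. S. Rajasekaran and J. H. Reif. Optimal and sublogarithmic time randomized parallel sorting algorithms. *SIAM J. Comput.*, 18(3), 1989.
16. T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM*, 65(6), 2018.
17. Y. Tao, W. Lin, and X. Xiao. Minimal MapReduce algorithms. In *SIGMOD*, 2013.
18. W. Yang, V. Harsh, and E. Solomonik. Optimal round and sample-size complexity for partitioning in parallel sorting. In *SPAA*, 2023.
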